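# Non-Lipschitz Sets of Approximately Starshaped Functions and a Characterization of Separable Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider real-valued lower semicontinuous functions that are approximately starshaped at every point of a Banach space. The sets on which they can fail to be locally Lipschitzian are characterized by a geometric condition. Each of these sets is realized by a continuous function which fails to be semismooth at exactly the same points. When the space is separable, every function of this class is semismooth outside a Haar null set if, and only if, the space is reflexive.

**Key words:** *approximate starshapedness, Haar null set, local boundedness, reflexivity, semismoothness, submonotonicity*

**Mathematics Subject Classification:** *49J52, 46B10, 46G05, 47H04*

## 1 Introduction

Ngai and Penot [12] carried the study of Mifflin's semismoothness [10] and Spingarn's submonotonicity [14] beyond locally Lipschitzian functions. They also introduced approximate starshapedness, obtained from approximate convexity by fixing one of the two endpoints. They proved that a radially continuous, lower semicontinuous function is directionally approximately starshaped wherever it is semismooth [12, Thm 6.4], and they gave an example in which the converse fails at one point [12, Ex. 6.10]. Two questions about the reach of these results arise. How far from locally Lipschitzian can the new functions be? On how large a set can the converse fail?

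For the two-point notions the first question is settled. A real-valued lower semicontinuous approximately convex function is locally Lipschitzian [11], and an everywhere defined monotone operator is locally bounded [13]. Theorem 4.2 answers it for the one-point notions, in an arbitrary Banach space. A closed set $F$ is the non-Lipschitz set of a real-valued, lower semicontinuous, everywhere approximately starshaped function exactly when the following holds: one can center a ball at each point of $F$ so that no $q\in F$ is interior to the closed convex hull of the centers of the balls containing $q$. The same condition describes where an everywhere submonotone multimapping can fail to be locally bounded. It is not a condition of size. The boundary of any closed convex set satisfies it, while some countable compact subsets of $\mathbb R^n$ do not.

Our functions are not semismooth at any point of $F$, which leads to the second question. On a separable reflexive space, the converse of [12, Thm 6.4] holds outside a Haar null set for every real-valued lower semicontinuous function. On any other separable Banach space it can fail on a set containing a translate of every compact set (Theorem 5.2). Semismoothness is more rigid. On every separable space it forces such a function to be locally Lipschitzian outside a Haar null set (Proposition 5.3), although in infinite dimensions the exceptional set can be any compact set (Theorem 4.3).

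The closest positive results we know concern locally Lipschitzian functions. In that class, semismooth functions are strictly differentiable almost everywhere; see Borwein and Moors [2] for separable spaces and Gfrerer and Outrata [6] for mappings on $\mathbb R^n$. The reduction to lines in Section 5 follows the approach of [2]. The non-Lipschitzian classes and their relatives are used in [3, 7] for subdifferential calculus and determination. To our knowledge, their non-Lipschitz sets have not been characterized in the literature. Reflexivity enters through theorems of Matoušková and Stegall on convex sets [8, 9], which we use as they stand. The device of placing oscillations in the gaps of a closed set goes back to Volterra.

## 2 Preliminaries

Throughout, $X$ is a nonzero real Banach space with unit sphere $S_X$, and $B(x,r)$ is an open ball. All functions are real-valued. We denote by $N(f)$ the closed set of points having no neighborhood on which $f$ is Lipschitzian.

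**Definition 2.1 ([12]).** A function $f$ is *approximately starshaped* at $p$ if for every $\varepsilon>0$ there is $\rho>0$ such that
$$f((1-t)p+tx)\le(1-t)f(p)+tf(x)+\varepsilon t(1-t)\|x-p\|\qquad\forall t\in[0,1]\tag{2.1}$$
for all $x\in B(p,\rho)$. It is *directionally approximately starshaped* at $p$ if for every $\varepsilon>0$ and $u\in S_X$ there is $\rho>0$ such that (2.1) holds for all $x\in p+(0,\rho)B(u,\rho)$.

Setting $\tau=1-t$ in (2.1) gives
$$f(x+\tau(p-x))-f(x)\le\tau\big(f(p)-f(x)+\varepsilon\|x-p\|\big)\qquad\forall\tau\in[0,1].\tag{2.2}$$
If $f$ is lower semicontinuous, $\varepsilon=1$ and $x$ is close enough to $p$, then (2.2) implies
$$f(x+\tau(p-x))\le f(x)+2\tau\qquad\forall\tau\in[0,1].\tag{2.3}$$

As in [12], $\partial^!f(x)$ and $\partial^\uparrow f(x)$ are the sets of elements of $X^*$ majorized respectively by
$$f^!(x,h):=\liminf_{(t,v)\to(0_+,h)}\frac{f(x+tv)-f(x)}t,\qquad f^\uparrow(x,h):=\sup_{r>0}\limsup_{\substack{(t,y)\to(0_+,x)\\ f(y)\to f(x)}}\ \inf_{v\in B(h,r)}\frac{f(y+tv)-f(y)}t.$$
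Outside $N(f)$, the function $f^\uparrow$ is Clarke's derivative $f^0$, which is jointly upper semicontinuous, and is continuous and sublinear in $h$ [5, Prop. 2.1.1].

**Definition 2.2 ([12]).** A function $f$ is *semismooth* at $p$ if $(\langle x_n^*,v_n\rangle)$ has a finite limit whenever $v_n\to u\in S_X$, $t_n\to0_+$ and $x_n^*\in\partial^\uparrow f(p+t_nv_n)$.

A multimapping $M:X\rightrightarrows X^*$ is *submonotone* at $p$ if $M(p)\ne\varnothing$ and for every $\varepsilon>0$ there is $\rho>0$ such that $\langle x^*-p^*,x-p\rangle\ge-\varepsilon\|x-p\|$ for all $x\in B(p,\rho)$, $x^*\in M(x)$, $p^*\in M(p)$.

The following facts are standard.

**Lemma 2.3.** (a) *A continuous convex function $g$ is semismooth at every point.*

(b) *If $p\notin N(f)$ and $f^0(p,u)+f^0(p,-u)=0$ for all $u$ in a dense subset of $S_X$, then $f$ is semismooth at $p$.*

(c) *A lower semicontinuous function $f$ is Lipschitzian on any open ball on which $\partial^\uparrow f$ is bounded.*

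*Proof.* (a) The number $\langle x_n^*,v_n\rangle$ lies between $(g(p+t_nv_n)-g(p))/t_n$ and $(g(p+2t_nv_n)-g(p+t_nv_n))/t_n$. Both tend to $g'(p,u)$.

(b) The equality extends to all $u\in S_X$. Since $-f^0(p+t_nv_n,-v_n)\le\langle x_n^*,v_n\rangle\le f^0(p+t_nv_n,v_n)$, upper semicontinuity gives the limit $f^0(p,u)$.

(c) This follows from the mean value inequality [12, Thm 2.1]. □

Let $X$ be separable. A set is *Haar null* if it is contained in a Borel set all of whose translates are null for some fixed Borel probability measure. We call a Borel set *sparse* if, for some $u\in S_X$, it meets every line parallel to $u$ in a countable set. Sparse sets are Haar null, as the length measure on $[0,u]$ shows. A set containing a translate of every compact set is not Haar null, because Borel probability measures on $X$ are tight.

**Theorem 2.4 ([4]; see [1, Ch. 6]).** *In a separable Banach space, a countable union of Haar null sets is Haar null. If a Borel set $A$ is not Haar null, then $A-A$ is a neighborhood of $0$.*

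**Theorem 2.5 ([8, 9]).** *Let $X$ be separable. If $X$ is reflexive, every closed convex set with empty interior is Haar null. Otherwise, some closed convex set with empty interior contains a translate of every compact set.*

## 3 Peripheral Sets

**Definition 3.1.** Given a closed set $F\subset X$ and a function $\delta:F\to(0,\infty)$, put
$$P_\delta(q):=\{p\in F:\|q-p\|<\delta(p)\},\qquad C_\delta(q):=\overline{\mathrm{co}}\,P_\delta(q).$$
The set $F$ is *peripheral* if $\delta$ can be chosen so that $q\notin\operatorname{int}C_\delta(q)$ for every $q\in F$.

Note that the radius is attached to $p$, not to $q$.

**Proposition 3.2.** (a) *The boundary of a closed convex set is peripheral, and so is any closed subset of a peripheral set. In particular, closed convex sets with empty interior are peripheral, and so are all compact sets when $\dim X=\infty$.*

(b) *A peripheral set is nowhere dense. If $X$ is separable, it is covered by countably many boundaries of closed convex sets.*

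*Proof.* (a) Any $\delta$ suits a convex boundary, and $\delta$ can be restricted to a subset. The closed convex hull of a compact set is compact.

(b) If $F$ has interior points, Baire's theorem gives a ball $B(q,r)\subset F$ in which $\{p:\delta(p)>r\}$ is dense. Then $B(q,r)\subset C_\delta(q)$, a contradiction.

If $X$ is separable, $F$ is covered by the sets $S:=\{p\in F\cap U:\delta(p)>\operatorname{diam}U\}$, with $U$ in a countable base. For $q\in S$ one has $S\subset P_\delta(q)$, so $q$ is a boundary point of $\overline{\mathrm{co}}\,S$. □

The covering property in (b) is far from sufficient. We write $F^{(k)}$ for the $k$-th derived set of $F$, with $F^{(0)}=F$.

**Proposition 3.3.** *Every closed set $F\subset\mathbb R^n$ with $F^{(n+1)}=\varnothing$ is peripheral. Some countable compact set $F\subset\mathbb R^n$ with $F^{(n+2)}=\varnothing$ is not.*

*Proof.* For $p\in F^{(k)}\setminus F^{(k+1)}$, choose $\delta(p)$ with $B(p,2\delta(p))\cap F^{(k)}=\{p\}$. Then $P_\delta(q)$ has at most one point in each set $F^{(k)}\setminus F^{(k+1)}$. So it has at most $n+1$ points, one of which is $q$, and $q$ is not interior to their convex hull.

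For the second assertion, take unit vectors $e_0,\dots,e_n$ with $0\in\operatorname{int}\operatorname{co}\{e_i\}$. Let $\eta\in(0,1)$ be such that this persists when each $e_i$ is moved by at most $\eta$. Put
$$F:=\Big\{\sum_{i=0}^{k-1}2^{-m_i}e_i:\ 0\le k\le n+1,\quad 1\le m_0<\dots<m_{k-1}\text{ integers}\Big\}.$$
This set is a continuous image of the countable compact space of sets of at most $n+1$ positive integers, with the product topology. The $(n+2)$-th derived set of that space is empty, hence so is $F^{(n+2)}$.

Given $\delta$, put $p_0:=0$ and $p_{k+1}:=p_k+t_ke_k$ for $0\le k\le n$. Here $t_k=2^{-m_k}$ is chosen so that $2t_k<\delta(p_k)$ and, if $k\ge1$, $2t_k\le\eta t_{k-1}$. For $q:=p_{n+1}$ and $k\le n$ we get $\|q-p_k\|<\delta(p_k)$ and $\|t_k^{-1}(q-p_k)-e_k\|\le\eta$. Thus $q\in\operatorname{int}\operatorname{co}\{p_0,\dots,p_n\}\subset\operatorname{int}C_\delta(q)$. □

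The link with functions is provided by the next criterion, which uses no subdifferential.

**Lemma 3.4.** *Let $f$ be lower semicontinuous, let $P\subset X$ be bounded and let $V$ be a neighborhood of $q$. Suppose that (2.3) holds for all $x\in V$ and $p\in P$. If $q\in\operatorname{int}\overline{\mathrm{co}}\,P$, then $q\notin N(f)$.*

*Proof.* Choose $r>0$ with $B(q,2r)\subset V\cap\overline{\mathrm{co}}\,P$, and $R\ge r$ with $\|p-x\|\le R$ for $p\in P$, $x\in B(q,r)$. Let $x\in B(q,r)$ and $0<\sigma\le r/R$, and let $w=\sum_{i=1}^k\lambda_ip_i$ be a convex combination of points of $P$. Put
$$x_j:=\frac{x+\sigma\sum_{i\le j}\lambda_ip_i}{1+\sigma\sum_{i\le j}\lambda_i},\qquad 0\le j\le k.$$
Then $\|x_j-x\|\le\sigma R\le r$, so $x_j\in V$. Moreover $x_j=x_{j-1}+\tau_j(p_j-x_{j-1})$ with $0\le\tau_j\le\sigma\lambda_j$. Adding the corresponding inequalities (2.3), we obtain
$$f\Big(\frac{x+\sigma w}{1+\sigma}\Big)\le f(x)+2\sigma.$$
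By lower semicontinuity this holds for every $w\in\overline{\mathrm{co}}\,P$.

Given distinct $x,y\in B(q,r^2/(2R))$, take $\sigma:=\|y-x\|/r$ and $w:=y+(y-x)/\sigma\in B(q,2r)$. The inequality becomes $f(y)\le f(x)+2\|y-x\|/r$. □

**Proposition 3.5.** (a) *If $f$ is lower semicontinuous and approximately starshaped at every point, then $N(f)$ is peripheral.*

(b) *If $M:X\rightrightarrows X^*$ is submonotone at every point, then the set of points at which $M$ is not locally bounded is peripheral.*

*Proof.* Let $F$ be the closed set in question, and let $p\in F$. In case (a), choose $\delta(p)\in(0,1)$ so that (2.3) holds on $B(p,2\delta(p))$. In case (b), fix $p^*\in M(p)$. For $x$ near $p$ and $x^*\in M(x)$ we have $\langle x^*,p-x\rangle\le(\|p^*\|+1)\|x-p\|$. So we can choose $\delta(p)\in(0,1)$ with
$$\langle x^*,p-x\rangle\le1\qquad\forall x\in B(p,2\delta(p)),\ x^*\in M(x).\tag{3.1}$$

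Suppose that $B(q,2r)\subset C_\delta(q)$ for some $q\in F$, $r>0$, and let $P:=P_\delta(q)\setminus B(q,r)$. The supremum of any norm-one functional on $P_\delta(q)-q$ is at least $2r$, so it equals its supremum on $P-q$. By separation, $B(q,2r)\subset\overline{\mathrm{co}}\,P$. For $p\in P$ we have $\delta(p)>\|p-q\|\ge r$, hence $B(q,r)\subset B(p,2\delta(p))$.

In case (a), Lemma 3.4 gives $q\notin N(f)$. In case (b), let $x\in B(q,r)$ and $x^*\in M(x)$. By (3.1), $\langle x^*,w-x\rangle\le1$ for all $w\in B(q,2r)$, so $\|x^*\|\le1/r$. Both conclusions contradict $q\in F$. □

## 4 Functions with a Prescribed Non-Lipschitz Set

Both theorems of this section come from one construction. Let $F$ be a nonempty closed set and, for $n\ge1$, let $O_n$ be an open subset of $\{x:0<d(x,F)<1/n\}$.

Choose inductively a maximal $n^{-2}$-separated subset $Z_n$ of $O_n\setminus(Z_1\cup\dots\cup Z_{n-1})$. Each $Z_i$ is closed and nowhere dense, so
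$$\text{every point of }\operatorname{cl}O_n\text{ is within }2n^{-2}\text{ of a point of }Z_n.\tag{4.1}$$
The set $Z:=\bigcup_nZ_n$ is locally finite in $X\setminus F$. We call $n$ the *level* of $z\in Z_n$. To such a $z$ we attach a functional $z^*\in X^*$, to be specified later, and numbers
$$0<r_z\le\tfrac13\min\{n^{-2},\,d(z,F\cup(Z\setminus\{z\}))\},\qquad a_z:=r_z/n.$$
The closed balls $B_z$ with center $z$ and radius $r_z$ are pairwise disjoint and miss $F$. Those of level $n$ are at mutual distances at least $n^{-2}/3$ and lie within $2/n$ of $F$. Hence the family $(B_z)$ is locally finite in $X\setminus F$, and
$$\text{for every }k,\text{ each }p\in F\text{ has a neighborhood meeting only balls of level at least }k.\tag{4.2}$$

Fix a nonincreasing $C^\infty$ function $\beta:\mathbb R\to[0,1]$ with $\beta=1$ on $(-\infty,1/4]$, $\beta=0$ on $[1,\infty)$ and $|\beta'|\le2$. Let $\varphi:=1-\tanh$, so that $0<\varphi<2$, $-1=\varphi'(0)\le\varphi'<0$ and $|t\varphi'(t)|\le1$. Define
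$$b_z(x):=-a_z\,\beta\Big(\frac{\|x-z\|}{r_z}\Big)\,\varphi\Big(\frac{\langle z^*,x-z\rangle}{a_z}\Big),\qquad f:=\sum_{z\in Z}b_z.\tag{4.3}$$
Thus $f\le b_z\le0$ on $X$, with $f=b_z$ on $B_z$ and $f=0$ outside the balls.

**Lemma 4.1.** (a) *The function $f$ is continuous. Its Fréchet derivative is $0$ at each point of $F$ and is $z^*$ at each $z\in Z$.*

(b) *If $x\notin F$, then $x\notin N(f)$, $\partial^!f(x)\ne\varnothing$, and $f$ is semismooth and approximately starshaped at $x$.*

(c) *Let $p\in F$. Suppose there is $\rho_0>0$ such that $\langle z^*,x-p\rangle\ge0$ for all $z\in Z$ and $x\in B_z\cap B(p,\rho_0)$. Then $f$ is approximately starshaped at $p$.*

(d) *Let $p\in F$. If $|\langle z^*,z-p\rangle|\le a_z$ for all $z\in Z$, then $f$ is semismooth at $p$.*

*Proof.* (a) For $x\in B_z$ of level $n$ we have $d(x,F)\ge2r_z$, hence $|f(x)|\le2a_z\le d(x,F)/n$. With (4.2), this gives the assertions on $F$. The others follow from (4.3) and local finiteness.

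(b) Near $x$, the function $f$ is $0$ or a single $b_z$. Write $b_z=\Phi(g,\ell)$, where $g:=\|\cdot-z\|$ and $\ell:=\langle z^*,\cdot-z\rangle$. The function $\Phi:\mathbb R^2\to\mathbb R$ is smooth, has bounded first and second derivatives, and satisfies $D_1\Phi\ge0$.

So $b_z$ is Lipschitzian. Its directional derivative $D_1\Phi\,g'(x,\cdot)+D_2\Phi\,z^*$ is continuous and sublinear, whence $\partial^!b_z(x)\ne\varnothing$. The chain rule [5, Thm 2.3.9] gives $\partial^\uparrow b_z\subset D_1\Phi\,\partial g+D_2\Phi\,z^*$, so semismoothness follows from Lemma 2.3(a). Finally, the convexity of $g$, the sign of $D_1\Phi$ and the bound on $D^2\Phi$ give a constant $c$ such that
$$b_z((1-t)x+ty)\le(1-t)b_z(x)+tb_z(y)+ct(1-t)\|y-x\|^2\qquad\forall y\in X,\ t\in[0,1].$$

(c) Let $z$ have level $n$, let $v\in S_X$ and write $x_s:=p+sv$. For almost every $s>0$,
$$\frac{d}{ds}b_z(x_s)=\theta(s)-\beta\Big(\frac{\|x_s-z\|}{r_z}\Big)\varphi'\Big(\frac{\langle z^*,x_s-z\rangle}{a_z}\Big)\langle z^*,v\rangle,\qquad|\theta(s)|\le\frac4n.\tag{4.4}$$
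Given $\varepsilon>0$, use (4.2) to find $\rho\le\rho_0$ such that $B(p,\rho)$ meets only balls of level at least $5/\varepsilon$. We claim that
$$f(y)\le f(x)+\varepsilon\|x-y\|\tag{4.5}$$
for $x\in B(p,\rho)$ and $y\in[p,x]$. If $x$ lies in no ball, then $f(y)\le0=f(x)$. If $x\in B_z$, take $v:=(x-p)/\|x-p\|$. Then $\langle z^*,v\rangle\ge0$, so the derivative (4.4) is at least $-\varepsilon$. Hence $f(y)\le b_z(y)\le b_z(x)+\varepsilon\|x-y\|$, which is (4.5).

For $y:=(1-t)p+tx$, since $f(y)\le0$, we get
$$f(y)\le tf(y)\le tf(x)+\varepsilon t(1-t)\|x-p\|.$$
As $f(p)=0$, this is (2.1).

(d) If $x_s\in B_z$, then $s\ge2r_z$. With $\gamma:=\langle z^*,x_s-z\rangle/a_z$, the hypothesis yields
$$|\varphi'(\gamma)\langle z^*,v\rangle|\le|\varphi'(\gamma)|\,(|\gamma|+1)\,a_z/s\le1/n.$$
By (4.4), $b_z$ is $(5/n)$-Lipschitzian on each ray issuing from $p$. Given $\varepsilon>0$, let $B(p,\rho)$ meet only balls of level at least $5/\varepsilon$. The argument used for (4.5) now applies to any two points of $B(p,\rho)$ on such a ray, in either order.

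Let $x\in B(p,\rho)\setminus\{p\}$. Taking $v=\pm(y-p)$ in the definition of $f^\uparrow$, we get $f^\uparrow(x,\pm(x-p))\le\varepsilon\|x-p\|$. Thus $|\langle x^*,x-p\rangle|\le\varepsilon\|x-p\|$ for all $x^*\in\partial^\uparrow f(x)$, and $f$ is semismooth at $p$. □

We can now prove the announced characterization.

**Theorem 4.2.** *For a closed subset $F$ of a Banach space $X$, the following assertions are equivalent:*

(a) *$F$ is peripheral;*

(b) *$F=N(f)$ for some lower semicontinuous $f:X\to\mathbb R$ which is approximately starshaped at every point;*

(c) *there is a continuous $f:X\to\mathbb R$, approximately starshaped at every point, such that $N(f)=F$ and $f$ is semismooth exactly on $X\setminus F$;*

(d) *some $M:X\rightrightarrows X^*$ which is submonotone at every point is locally bounded exactly on $X\setminus F$.*

*If the norm of $X$ is Fréchet differentiable off the origin, the function in (c) can be taken Fréchet differentiable everywhere.*

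*Proof.* The implication (c)⇒(b) is obvious, and Proposition 3.5 gives (b)⇒(a) and (d)⇒(a).

(a)⇒(c) We may assume $F\ne\varnothing$. Let $\delta$ be as in Definition 3.1 and carry out the construction with
$$O_n:=\bigcup_{q\in F}\Big(B(q,1/n)\setminus\big(C_\delta(q)\cup F\big)\Big).$$
For $z\in Z_n$, pick $q_z\in F$ with $\|z-q_z\|<1/n$ and $z\notin C_\delta(q_z)$. By separation, choose $z^*$ such that
$$\langle z^*,z-w\rangle\ge1\qquad\forall w\in C_\delta(q_z).\tag{4.6}$$
Then choose $r_z$ so small that, in addition, $r_z\|z^*\|\le1$. Let $f$ be given by (4.3). In view of Lemma 4.1(a),(b), only the points $p\in F$ remain to be examined.

If $x\in B_z$ and $z$ has level $n$, then $\|q_z-p\|\le2/n+\|x-p\|$. By (4.2), this is less than $\delta(p)$ whenever $x$ is close enough to $p$. In that case $p\in C_\delta(q_z)$, and (4.6) gives $\langle z^*,x-p\rangle\ge1-r_z\|z^*\|\ge0$. By Lemma 4.1(c), $f$ is approximately starshaped at $p$.

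Since $p\notin\operatorname{int}C_\delta(p)$, some ray $p+\mathbb R_+u$ with $u\in S_X$ misses this convex interior. As $F$ is nowhere dense, $p+u/(2n)\in\operatorname{cl}O_n$. By (4.1) there are points
$$z_n=p+v_n/(2n)\in Z_n\quad\text{with}\quad v_n\to u.$$
Since $q_{z_n}\to p$, we have $p\in C_\delta(q_{z_n})$ for large $n$. Then (4.6) yields
$$\langle f'(z_n),v_n\rangle=\langle z_n^*,v_n\rangle\ge2n.\tag{4.7}$$
Hence $p\in N(f)$ and $f$ is not semismooth at $p$. The last assertion of the theorem follows from (4.3) and Lemma 4.1(a).

(a)⇒(d) Take $M:=\partial^!f$ for the same $f$. By Lemma 4.1, $M$ has nonempty values and is locally bounded off $F$. By (4.7), it is unbounded near each point of $F$. Let $p\in X$, let $x$ satisfy (2.1), and let $p^*\in M(p)$, $x^*\in M(x)$. Letting $t\to0$ in (2.1) and $\tau\to0$ in (2.2), as in [12, Lemma 6.2], we get
$$\langle p^*,x-p\rangle\le f(x)-f(p)+\varepsilon\|x-p\|,\qquad\langle x^*,p-x\rangle\le f(p)-f(x)+\varepsilon\|x-p\|.$$
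Adding these inequalities shows that $M$ is submonotone at $p$. □

Since (4.7) involves only Fréchet derivatives, (c) remains true when semismoothness is defined through any subdifferential lying between the Fréchet subdifferential and $\partial^\uparrow$.

**Theorem 4.3.** *Let $F$ be a compact subset of an infinite-dimensional Banach space $X$. There is a continuous $f:X\to\mathbb R$, semismooth at every point, such that $N(f)=F$.*

*Proof.* Assume $F\ne\varnothing$. Take $O_n:=\{x:0<d(x,F)<1/n\}$ and fix the radii $r_z$. For $z\in Z_n$, choose $z^*$ of norm $n$ vanishing on a finite $(a_z/n)$-net of the compact set $z-F$. Then $|\langle z^*,z-p\rangle|\le a_z$ for all $p\in F$. By Lemma 4.1, $f$ is continuous and everywhere semismooth, and $N(f)\subset F$.

As $F$ is nowhere dense, $F\subset\operatorname{cl}O_n$. By (4.1), each $p\in F$ is a limit of points $z_n\in Z_n$. Since $\|f'(z_n)\|=n$, we get $p\in N(f)$. □

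## 5 From Approximate Starshapedness to Semismoothness

We now bound the set on which the converse of [12, Thm 6.4] can fail. Only the directional property is assumed, so Proposition 3.5 does not apply.

**Proposition 5.1.** *Let $X$ be separable and let $f:X\to\mathbb R$ be lower semicontinuous. There is a set $E$, a countable union of sparse sets and of closed convex sets with empty interior, with the following property. If $p\notin E$ and $f$ is directionally approximately starshaped at $p$, then $p\notin N(f)$ and $f$ is semismooth at $p$.*

*Proof.* Let $\mathcal U$ be a countable base of bounded open sets and let $S$ be a countable dense subset of $S_X$. For $u\in S_X$ and $m\ge2$, consider the symmetric open set
$$K_m(u):=\{sv:0<|s|<1/m,\ v\in B(u,1/m)\}.$$

We first treat the points of $N(f)$. Fix $u\in S_X$. Let $A_m$ be the set of $p\in N(f)$ such that (2.3) holds for all $x\in p+K_m(u)$. It is closed, since $K_m(u)$ is open and $f$ is lower semicontinuous. Every point of $N(f)$ at which $f$ is directionally approximately starshaped belongs to some $A_m$. Let $D_m$ be the union of the boundaries of the sets $\overline{\mathrm{co}}(A_m\cap U)$, $U\in\mathcal U$.

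We claim that the Borel set $A_m\setminus D_m$ is sparse. Otherwise it contains three distinct points $p_1,q,p_2$, in this order, on a segment parallel to $u$ of length less than $1/m$. Since $q-p_i\in K_m(u)$, there are neighborhoods $U_i\in\mathcal U$ of $p_i$ and $V$ of $q$ with $V-U_i\subset K_m(u)$. Then (2.3) holds for $x\in V$ and $p\in P:=A_m\cap(U_1\cup U_2)$. As $p_1,p_2\notin D_m$, both points are interior to $\overline{\mathrm{co}}\,P$, and hence so is $q$. Lemma 3.4 now contradicts $q\in N(f)$.

Each of the boundaries forming $D_m$ is either a closed convex set with empty interior or the boundary of a convex set $C$ with nonempty interior. In the latter case, for $v\in S$, consider the boundary points $x$ such that $x+\mathbb Rv$ meets $\operatorname{int}C$. They form a relatively open subset of the boundary which meets each line parallel to $v$ at most twice. These countably many sparse sets cover the boundary. Thus $A_m$ has a cover of the required kind.

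We now treat the points outside $N(f)$. For $u\in S$, rationals $a<b$ and $m\ge2$, put $\varepsilon:=(b-a)/3$. Let $T=T(u,a,b,m)$ be the set of $p\notin N(f)$ such that
$$f^0(p,u)\ge b,\qquad f^0(p,-u)\ge-a,\qquad\text{(2.2) holds for all }x\in p+K_m(u).$$
This set is relatively closed in $X\setminus N(f)$.

Suppose that $p$ and $q=p+su$ belong to $T$, with $0<s<1/m$. Divide (2.2) by $\tau$ and let $x\to q$, $\tau\to0_+$. Since $f$ is Lipschitzian near $q$, we obtain
$$s f^0(q,-u)\le f(p)-f(q)+\varepsilon s.$$
Exchanging $p$ and $q$ gives $sf^0(p,u)\le f(q)-f(p)+\varepsilon s$. Adding, we get $b-a\le2\varepsilon$, a contradiction. So $T$ is sparse.

Finally, let $f$ be directionally approximately starshaped at $p\notin N(f)$ but not semismooth there. By Lemma 2.3(b), $f^0(p,u)>-f^0(p,-u)$ for some $u\in S$. Hence $p$ belongs to one of the sets $T$. □

Combining this bound with Theorem 4.2 gives the exact range of the almost everywhere converse.

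**Theorem 5.2.** *For a separable Banach space $X$, the following assertions are equivalent:*

(a) *$X$ is reflexive;*

(b) *for every lower semicontinuous $f:X\to\mathbb R$, the set of points at which $f$ is directionally approximately starshaped but not semismooth is Haar null;*

(c) *every continuous, everywhere approximately starshaped $f:X\to\mathbb R$ is semismooth outside a Haar null set;*

(d) *for every $f$ as in (c), the set $N(f)$ is Haar null.*

*If $X$ is not reflexive, some continuous, everywhere approximately starshaped function is neither semismooth nor locally Lipschitzian at any point of a set containing a translate of every compact set.*

*Proof.* If $X$ is reflexive, the set $E$ of Proposition 5.1 is Haar null by Theorems 2.4 and 2.5. This gives (b), (c) and (d).

If $X$ is not reflexive, let $F$ be the convex set provided by Theorem 2.5. It is not Haar null, and it is peripheral by Proposition 3.2(a). The function of Theorem 4.2(c) proves the last assertion and refutes (b), (c) and (d). □

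For semismooth functions, the analogue of (d) does not need reflexivity.

**Proposition 5.3.** *Let $X$ be separable and let $f:X\to\mathbb R$ be lower semicontinuous. The set of points of $N(f)$ at which $f$ is semismooth is Haar null.*

*Proof.* Fix $u\in S_X$. Let $A_m$ be the closed set of $p\in N(f)$ such that
$$|\langle x^*,x-p\rangle|\le1\qquad\forall x\in p+K_m(u),\ x^*\in\partial^\uparrow f(x).$$
By Definition 2.2, applied to $u$ and $-u$, the sets $A_m$ cover the set in question. Let $D_m$ be the union of those sets $A_m\cap U$, $U\in\mathcal U$, which are Haar null. It suffices to show that $A_m\setminus D_m$ is sparse.

Otherwise it contains points $p$ and $q=p+su$ with $0<s<1/m$. Take neighborhoods $U\in\mathcal U$ of $p$ and $V$ of $q$ with $V-U\subset K_m(u)$. As $A_m\cap U$ is not Haar null, its difference set contains a ball $B(0,r)$ by Theorem 2.4. For $x\in V$, each $x^*\in\partial^\uparrow f(x)$ is bounded by $2$ on this difference set, so $\|x^*\|\le2/r$. By Lemma 2.3(c), $q\notin N(f)$, a contradiction. □

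**Remark 5.4.** a) In infinite dimensions, Haar null sets cannot be replaced by Gaussian null sets in Theorem 5.2 or Proposition 5.3, even on a Hilbert space. Indeed, for any Borel probability measure $\mu$ on the separable space $X$ and any $\varepsilon>0$, there is a compact set $F$ with $\mu(F)>1-\varepsilon$, and Theorems 4.2 and 4.3 both apply to it.

b) In finite dimensions the two notions of Definition 2.1 coincide, so Theorem 4.2 also describes the directional class. In infinite dimensions we do not claim an exact description for that class.

**Example 5.5.** The positive cone of $c_0$ has empty interior and contains a translate of every compact set. Moreover, $c_0$ has an equivalent Fréchet differentiable norm. By Theorem 4.2, some function on $c_0$ is Fréchet differentiable and approximately starshaped at every point, yet is semismooth at $x$ only when $x$ has a negative coordinate.
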